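\documentclass{article}
\usepackage[a4paper,margin=3.0cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Mx}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\divg}{div}
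\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tail}{Tail}

\begin{document}

\title{A Priori Structure-Function Bounds in Two Dimensions:\\
Average Strain, Generative Solvers, and Kraichnan's Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence of numerical and generative solvers to statistical solutions of the Euler equations rests on a
hypothesis: structure functions must stay bounded, uniformly in the resolution. On the two-dimensional torus we derive
such a bound from the initial law. Our class of data contains the spectra of the enstrophy cascade, for which the
vorticity need not be a function or a measure. If the initial structure function of order $p$ is
$O(r\log^\theta(1/r))$, with $0<\theta<1$, then on finite time intervals the structure function of order $q$ obeys the
same bound, uniformly in the viscosity $\nu$, whenever $1<q<(1-\theta)p$. For $\theta<1-1/p$ this gives strong
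subsequential inviscid limits, which solve the Euler equations and conserve energy. For $p=2$ and $\theta<1/2$, the
bound and subsequential convergence also hold for spectral schemes, and for samplers at resolution $K$ with drift loss
$O(K^{-2})$.

We then consider homogeneous Gaussian data with energy spectrum $O(k^{-3}(\log k)^{-\gamma})$, where $|\gamma|<1$. In
the inviscid limits, the mean enstrophy carried across the wavenumber $K$ in finite time is
$O((\log K)^{(1-3\gamma)/2})$. The mean enstrophy dissipated between two positive times is
$O((\log(1/\nu))^{(1-3\gamma)/2})$. Both quantities stay bounded at Kraichnan's exponent $\gamma=1/3$. They tend to
zero for $\gamma>1/3$, although the enstrophy may be infinite. We do not prove matching lower bounds or uniqueness of
the limits.
\end{abstract}

\section{Introduction}

A solver for turbulent flow, whether it is a spectral scheme or a trained generative model, is usually judged by the
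law of its output. Lanthaler, Mishra and Par\'es-Pulido (LM) built a convergence theory for such laws \cite{LMP21a}.
Armegioiu \cite{Arm26} adapted it to generative samplers and connected it with their training losses. In both works
the decisive input is a bound on velocity increments that is uniform in the resolution. It supplies compactness, and
it controls the part of the error that lies below the grid scale.

\paragraph{The missing input.}
For rough data this bound is assumed, and then checked on simulations. In two dimensions it can be proved when the
initial vorticity lies in $L^p$ with $p>1$, because the flow only rearranges the vorticity. That argument does not
reach the spectra of two-dimensional turbulence. The enstrophy cascade of Kraichnan and Batchelor
\cite{Kra67,Bat69,Kra71} has energy spectrum
\begin{equation}\label{eq:spectrum}
E(k)\sim k^{-3}(\log k)^{-\gamma},
\end{equation}
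with $\gamma=0$ in the original theory and $\gamma=1/3$ after Kraichnan's correction. In both cases the enstrophy is
infinite, and the vorticity of a Gaussian field with this spectrum is almost surely not a measure. There is then no
finite norm of the vorticity to conserve.

\paragraph{Average strain in place of conservation.}
We cut the initial vorticity into wide frequency bands and transport each band with the full velocity. Each band keeps
its $L^p$ bound, but these bounds are not summable. The danger is that the flow unmixes the fine bands and brings them
to a fixed scale. To move vorticity from scale $e^{-L}$ to scale $e^{-L/2}$, a particle must experience a total strain
of order $L$. For our data the \emph{average} strain at scale $e^{-L}$ should be only $L^\theta$, with $\theta<1$, so
few particles can do this. The vorticity that they carry adds to the strain and helps to unmix other bands. The main
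point of the proof is that this feedback is sublinear, so the estimate closes for data of any size and for all times.

\paragraph{Scope.}
All results concern the two-dimensional torus and data within a power of a logarithm of $W^{1,p}$. Limits are taken
along subsequences. The estimates on enstrophy transfer are upper bounds, and we do not show that a nonzero flux
occurs.

\paragraph{Contributions.}
Write $S_p(u;r)$ for the structure function of order $p$ of a random field, defined in \eqref{eq:SF}, and put
$\ell(r)=\log(e/r)$.

\begin{enumerate}[label=\textbf{(\Roman*)},leftmargin=2.6em]
\item \textbf{Propagation of structure functions (Sections~\ref{sec:transport} and \ref{sec:prop}).}
Let $0<\theta<1$, $p<\infty$ and $1<q<(1-\theta)p$. Theorem~\ref{thm:main} shows that if
$S_p(u_0;r)\le Mr\ell(r)^\theta$ for all $r\le1$, then the Navier--Stokes solution satisfies
\[
S_q(u(t);r)\le CMr\big[\ell(r)^\theta+(tM)^{p/q-1}\big],
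\]
with $C$ independent of the viscosity and of time.

\item \textbf{Convergence of samplers and of inviscid limits (Sections~\ref{sec:samplers} and \ref{sec:identify}).}
For $p=2$ and $\theta<1/2$, Theorem~\ref{thm:sampler} gives a bound of the same form for spectral schemes, and for
samplers whose drift loss at resolution $K$ is $O(K^{-2})$. The only regularity hypothesis is on the second-order
structure function at time zero, and Kraichnan's spectrum satisfies it. If the initial energy has finite moments,
these approximations converge along subsequences to LM statistical solutions. So do the viscous solutions when
$\theta<1-1/p$ (Theorem~\ref{thm:limit}). In particular, every initial vorticity in $B^0_{p,\infty}$ with
$2<p<\infty$ has a global, energy-conserving Euler solution that is a strong inviscid limit.

\item \textbf{Kraichnan's flux formula as an upper bound (Section~\ref{sec:flux}).}
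Kraichnan estimated the enstrophy flux at wavenumber $K$ as the strain of all larger eddies times the enstrophy per
unit of $\log k$. For \eqref{eq:spectrum} this product is
\[
(\log K)^{(1-\gamma)/2}\cdot(\log K)^{-\gamma}=(\log K)^{(1-3\gamma)/2},
\]
and it is constant when $\gamma=1/3$. For $|\gamma|<1$, Theorem~\ref{thm:flux} proves that this expression bounds the
transfer over finite times. We assume only moment bounds on the initial law, which hold for Gaussian data. We deduce
bounds on the enstrophy dissipation, on the spectrum at later times, and on the error due to finite resolution.
\end{enumerate}

\subsection{Motivation and related work}

Generative models reproduce the statistics of turbulent flows remarkably well \cite{Mol24}. The analysis in
\cite{Arm26} takes the structure-function bound as a hypothesis and leaves open the joint limit of small loss and
high resolution. It also proposes to replace the worst-case strain by a weighted average, which was our starting point.
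The weight there is the squared difference of two velocity fields, and it can concentrate. We average over fluid
particles, which incompressibility keeps uniformly distributed.

Convergence of approximate two-dimensional flows is classical for vorticity in $L^p$, $p>1$ \cite{DM87}, in suitable
rearrangement-invariant spaces \cite{LNT00}, and for measures of distinguished sign \cite{Del91}. See \cite{LM20} for
spectral schemes and \cite{Li26} for a recent preprint on measures of arbitrary sign. In all of these the vorticity is
at least a measure. Galeati \cite{Gal26} proves well-posedness for generic data in $L^2$, a class that is not described
by a bound on the spectrum. The preprint \cite{Adm26} obtains admissible weak solutions for finite-energy data by
perturbing subsolutions, whereas we study the limits of prescribed approximations. Uniqueness in the plane fails
already for $L^p$ vorticity \cite{HQSZ26,Cho26,Coi26}, so it should not be expected from bounds like ours.

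Eyink \cite{Eyi01} proposed $B^0_{2,\infty}$ as the natural class for the enstrophy cascade. He obtained inviscid
limits under the hypothesis that a $k^{-3}$ bound holds uniformly in the viscosity. Corollary~\ref{cor:flux}(ii) proves
an ensemble-averaged form of that hypothesis for our data when $\gamma\ge1/3$. Anomalous dissipation of enstrophy is
known to be absent when the enstrophy is finite \cite{Eyi01,LMN06}, which in \eqref{eq:spectrum} means $\gamma>1$; see
also \cite{TD06}. For Gaussian ensembles we extend this to $\gamma>1/3$, the whole range in which Kraichnan's theory
predicts it.

Our tools come from linear transport. Lemma~\ref{lem:pairs} is a form of the logarithmic estimate of Crippa and
De~Lellis \cite{CD08}; see \cite{LL15} for an extension beyond Sobolev fields. Propagation of positive logarithmic
regularity by a given Sobolev field is studied in \cite{Leg18,BN21,MS24}, and Lemma~\ref{lem:comm} is a commutator
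estimate of the kind used in \cite{Leg18,MS24}. What is new is the nonlinear closure in Proposition~\ref{prop:closure}.
There the transported quantity has negative regularity, and no bound on the velocity is known in advance.

\section{Setting: ensembles, structure functions, statistical solutions}
\label{sec:setting}

This section fixes notation and relates structure functions to the strain and to the vorticity.

\subsection{Basic notation}

Let $D=(\R/2\pi\Z)^2$, with Lebesgue measure normalized to have mass one. Let $H$ be the space of divergence-free,
mean-zero fields in $L^2(D;\R^2)$, and let $\mathbb P$ be the Leray projector. The vorticity of $u$ is
$\omega=\curl u$, and the \emph{velocity of} a mean-zero scalar $\omega$ is $\nabla^\perp\Delta^{-1}\omega$. We write
$P_{\le K}$ for the sharp projector onto the modes $|k|\le K$, with $P_{>K}=1-P_{\le K}$ and $P_{\le\infty}=1$. The
smooth dyadic blocks $\Delta_j$, $j\ge0$, have spectrum in $2^{j-1}\le|k|\le2^{j+1}$ and sum to the identity on
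mean-zero functions.

All fields may be random. The symbols $\|\cdot\|_{L^p}$ and $\ip{\cdot}{\cdot}$ refer to a single outcome, and
\[
\|f\|_p:=\big(\E\|f\|_{L^p}^p\big)^{1/p}.
\]
A random field is \emph{band-limited} if its spectrum lies in a nonrandom ball. Deterministic fields are a special case
throughout.

Fix a radial Schwartz function $\rho$ on $\R^2$ with $0\le\widehat\rho\le1$, with $\widehat\rho=1$ on $|\xi|\le1/2$,
and with $\widehat\rho=0$ on $|\xi|\ge1$. Put $\rho_\delta=\delta^{-2}\rho(\cdot/\delta)$. The maximal operator $\Mx$
on $D$ is bounded on $L^p$ for $p>1$, and every smooth $\varphi$ satisfies
\begin{equation}\label{eq:maximal}
|\varphi(x)-\varphi(y)|\le C\dist(x,y)\big(\Mx\nabla\varphi(x)+\Mx\nabla\varphi(y)\big).
\end{equation}

\subsection{Structure functions and mean strain}

For $1<p<\infty$ and $r>0$, define
\begin{equation}\label{eq:SF}
S_p(u;r):=\sup_{|h|\le r}\|u(\cdot+h)-u\|_p,\qquad \Sigma_p(u;r):=\frac{S_p(u;r)}r .
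\end{equation}
These seminorms depend only on the law of $u$. We regard $\Sigma_p(u;r)$ as the mean strain at scale $r$. Splitting an
increment into equal parts gives $S_p(u;\lambda r)\le(1+\lambda)S_p(u;r)$. Hence
\begin{equation}\label{eq:monotone}
\Sigma_p(u;r')\le2\Sigma_p(u;r)\qquad\text{for }r'\ge r.
\end{equation}
Since $\int\rho=1$ and $\int\nabla\rho=0$, the same inequality gives
\begin{equation}\label{eq:mollify}
\|\nabla\rho_\delta*u\|_p+\delta^{-1}\|u-\rho_\delta*u\|_p\le C\Sigma_p(u;\delta).
\end{equation}

\begin{definition}[Strain majorant]
A function $g\ge0$ is a \emph{strain majorant of $u$ at scale $\delta$} if
\[
|u(x)-u(y)|\le\big(g(x)+g(y)\big)\big(\dist(x,y)+\delta\big)\qquad\text{for all }x,y\in D.
\]
\end{definition}

A sum of majorants is a majorant of the sum of the fields.

\begin{lemma}[Structure functions control a majorant]\label{lem:majorant}
A smooth random field $u$ has a strain majorant $g$ at scale $\delta$ with $\|g\|_p\le C_p\Sigma_p(u;\delta)$ for all
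$1<p<\infty$.
\end{lemma}

\begin{proof}
Take $g=C\Mx(\nabla\rho_\delta*u)+\delta^{-1}|u-\rho_\delta*u|$, and use \eqref{eq:maximal} and \eqref{eq:mollify}.
\end{proof}

\begin{lemma}[Vorticity tests control structure functions]\label{lem:test}
Let $1<q<\infty$, let $q'$ be the dual exponent, and let $u$ be the velocity of a mean-zero $\omega$ with
$\|\omega\|_q<\infty$. Suppose that
\[
|\E\ip{\omega}{\varphi}|\le A\big(\|\varphi\|_{q'}+\delta\|\nabla\varphi\|_{q'}\big)
\]
for all smooth random $\varphi$ for which the right side is finite. Then $\Sigma_q(u;\delta)\le C_qA$. In particular,
$\Sigma_q(u;\delta)\le C_q\|\omega\|_q$.
\end{lemma}

\begin{proof}
Let $|h|\le\delta$, and let $\psi$ be a smooth random vector field. Put $\chi=\Delta^{-1}\curl\psi$ and
$\varphi=\chi-\chi(\cdot-h)$. Then $\ip{u(\cdot+h)-u}{\psi}=\ip{\omega}{\varphi}$. The Calder\'on--Zygmund inequality
gives
\[
\|\varphi\|_{q'}+\delta\|\nabla\varphi\|_{q'}\le3\delta\|\nabla\chi\|_{q'}\le C_q\delta\|\psi\|_{q'}.
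\]
Take the supremum over $\|\psi\|_{q'}\le1$.
\end{proof}

\subsection{Reference dynamics and statistical solutions}

\begin{definition}[Reference flow]
Let $u_0$ be a random element of $H$. Assume either that $\nu>0$, or that $\nu=0$ and $u_0$ is band-limited. The
\emph{reference flow} is the unique global solution (in the Leray class if $\nu>0$, and smooth if $\nu=0$) of
\[
\partial_tu+\mathbb P\divg(u\otimes u)=\nu\Delta u,\qquad u(0)=u_0 .
\]
\end{definition}

For $\nu>0$ we use the classical fact that $u_0\mapsto u(t)$ is continuous from $H$ to $H$, and from $H$ to $H^1$ when
$t>0$.

Following \cite{LMP21a}, we compare curves of laws on $H$ in the metric
$d_T(\mu,\mu')=\int_0^TW_1(\mu_t,\mu'_t)\dd t$. A curve $\mu_t$ is an \emph{LM statistical solution} of the Euler
equations with initial law $\mu_0$ if two conditions hold. First, for some $N$ and $C$, there is a measurable family of
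couplings $\pi_{s,t}$ of $\mu_s$ and $\mu_t$ with $\int\|u-v\|_{H^{-N}}\dd\pi_{s,t}\le C|t-s|$. Second, for every $n$
and all divergence-free $\phi_1,\dots,\phi_n\in C_c^\infty([0,T)\times D)$,
\begin{equation}\label{eq:hierarchy}
\int_0^T\!\!\int\sum_{i=1}^n\big(\ip{u}{\partial_t\phi_i}+\ip{u\otimes u}{\nabla\phi_i}\big)
\prod_{j\ne i}\ip{u}{\phi_j}\dd\mu_t\dd t+\int\prod_{j=1}^n\ip{u}{\phi_j(0)}\dd\mu_0=0 .
\end{equation}
This is the hierarchy for the correlation measures, written in terms of $\mu_t$.

\section{Transport between scales via average strain}
\label{sec:transport}

This section is linear. It bounds how much of a transported scalar can cross a given range of scales, in terms of the
fraction of particles that experience a large strain.

Let $u$ be a random divergence-free field on $[0,T]\times D$, all of whose spatial derivatives are continuous in
$(t,x)$. Let $\nu\ge0$, and let $b$ be an independent planar Brownian motion with covariance $2\nu t$ times the
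identity. The equation
\[
X_t(x)=x+\int_0^tu(s,X_s(x))\dd s+b_t
\]
defines area-preserving diffeomorphisms of $D$ for every path $b$. The solution of
$\partial_tf+u\cdot\nabla f=\nu\Delta f$ with smooth datum $f$ is
\begin{equation}\label{eq:propagator}
\G_tf=\E_b\big[f\circ X_t^{-1}\big],
\end{equation}
where $\E_b$ averages over $b$ only; see, e.g., \cite{CI08}. The operator $\G_t$ preserves the mean and is a
contraction on every $L^p(D)$. Below, $f$ and $\varphi$ are smooth random functions that may depend on $u$ but not on
the noise. The norms $\|\cdot\|_p$ include the average over the noise.

\subsection{Separation of pairs}

Fix $t\le T$ and $\delta>0$. Let $g(s,\cdot)$ be a strain majorant of $u(s)$ at scale $\delta$, and define the total
strain along a trajectory by
\[
\Lambda(x):=\int_0^tg(s,X_s(x))\dd s .
\]
Since $X_s$ preserves area, Minkowski's inequality gives
\begin{equation}\label{eq:Lambda}
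\|\Lambda\|_p\le\int_0^t\|g(s)\|_p\dd s .
\end{equation}

\begin{lemma}[Separation of pairs]\label{lem:pairs}
Let $\widetilde X$ and $\widetilde\Lambda$ correspond to a second noise path $\widetilde b$. Put
$\kappa=2\sup_{s\le t}|b_s-\widetilde b_s|$ and $d_s=\dist(X_s(x),\widetilde X_s(y))$. Then
\[
d_t\le(d_0+\delta+\kappa)\,e^{\Lambda(x)+\widetilde\Lambda(y)},
\qquad
d_0\le(d_t+\delta+\kappa)\,e^{\Lambda(x)+\widetilde\Lambda(y)} .
\]
\end{lemma}

\begin{proof}
For $0\le s_1\le s_2\le t$, the definition of a majorant gives
\[
|d_{s_2}-d_{s_1}|\le\kappa+\int_{s_1}^{s_2}\big(g(s,X_s(x))+g(s,\widetilde X_s(y))\big)(d_s+\delta)\dd s .
\]
Apply Gr\"onwall's lemma to $d_s+\delta$, forward from $0$ and backward from $t$.
\end{proof}

\subsection{Transfer across a range of scales}

For $m>0$, let $\beta$ be the measure of the set $\{\Lambda>m/2\}$, taken jointly in the ensemble, the noise and the
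point $x$.

\begin{lemma}[Transfer estimates]\label{lem:transfer}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item (\emph{Fine to coarse}) Let $1<q<p<\infty$. If $f$ has spectrum in $|k|\ge1/\delta$, then
\[
|\E\ip{\G_tf}{\varphi}|\le C_q\|f\|_p\big(\beta^{1/q-1/p}\|\varphi\|_{q'}+\delta e^m\|\nabla\varphi\|_{q'}\big).
\]
\item (\emph{Coarse to fine}) If $\nu t\le C_0\delta^2$, then, with $C$ depending only on $C_0$,
\[
\|P_{>1/\delta}\G_tf\|_2+\|f\circ X_t^{-1}-\G_tf\|_2\le C\big(\beta^{1/4}\|f\|_4+\delta e^m\|\nabla f\|_2\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: proof of (i).}
Since $\rho_\delta*f=0$, formula \eqref{eq:propagator} gives
\[
\E\ip{\G_tf}{\varphi}=\E\ip{f}{\varphi\circ X_t}
=\int_{\R^2}\rho_\delta(h)\,\E\int_Df(x)\big[\varphi(X_t(x))-\varphi(X_t(x-h))\big]\dd x\dd h .
\]
Fix $h$. The set where $\Lambda(x)>m/2$ or $\Lambda(x-h)>m/2$ has measure at most $2\beta$. By H\"older's inequality and
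preservation of area, it contributes at most $2(2\beta)^{1/q-1/p}\|f\|_p\|\varphi\|_{q'}$ to the expectation. Off this
set, Lemma~\ref{lem:pairs} with $\widetilde b=b$ and \eqref{eq:maximal} bound the bracket by
\[
C(|h|+\delta)e^m\big[\Mx\nabla\varphi(X_t(x))+\Mx\nabla\varphi(X_t(x-h))\big].
\]
This contributes at most $C_q(|h|+\delta)e^m\|f\|_q\|\nabla\varphi\|_{q'}$. Now use $\|f\|_q\le\|f\|_p$ and integrate
against $|\rho_\delta(h)|$.

\smallskip
\noindent\textbf{Step 2: proof of (ii).}
Let $\widetilde b$ be either $b$ or an independent copy of $b$. Apply the second inequality of Lemma~\ref{lem:pairs} to
the points $x=X_t^{-1}(z)$ and $y=\widetilde X_t^{-1}(z-h)$. The set where $\Lambda(x)>m/2$ or
$\widetilde\Lambda(y)>m/2$ has measure at most $2\beta$. Split as in Step 1. Off that set, integrate first with both
noise paths fixed, and then use $\E\kappa^2\le C\nu t\le C\delta^2$. This gives
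\begin{equation}\label{eq:backward}
\big\|f\circ X_t^{-1}-f\circ\widetilde X_t^{-1}(\cdot-h)\big\|_2
\le C\big(\beta^{1/4}\|f\|_4+(|h|+\delta)e^m\|\nabla f\|_2\big).
\end{equation}
We have $\|P_{>1/\delta}\G_tf\|_2\le\|\G_tf-\rho_\delta*\G_tf\|_2$. So the first term in (ii) is bounded by taking
$\widetilde b=b$ in \eqref{eq:backward} and integrating against $|\rho_\delta(h)|$. For the second term, take $h=0$ and
$\widetilde b$ independent, and apply Jensen's inequality in $\widetilde b$.
\end{proof}

\section{Propagation: structure functions from the initial law}
\label{sec:prop}

We now let the transported scalar generate the velocity. The next proposition is the core of the paper. It allows two
remainders $v$ and $\zeta$, which vanish for the reference flow and will be needed for samplers.

\subsection{The nonlinear closure}

\begin{proposition}[Closure estimate]\label{prop:closure}
Let $0<\theta<1$, $p<\infty$ and $1<q<(1-\theta)p$. Let $u$ be a mean-zero field as in Section~\ref{sec:transport},
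with propagator $\G_t$. Suppose that its vorticity has the form
\[
\omega(t)=\G_t\curl u^\flat+\curl v(t)+\zeta(t),
\]
where $u^\flat\in H$ is band-limited and $v(t)\in H$ is smooth. Suppose that for all $t\le T$ and $0<r\le1$,
\[
\Sigma_p(u^\flat;r)\le M\ell(r)^\theta,\qquad \Sigma_p(v(t);r)\le M\ell(r)^\theta,\qquad\|\zeta(t)\|_q\le M .
\]
Then for all $t\le T$ and $0<r\le1$,
\[
\Sigma_q(u(t);r)\le CM\big[\ell(r)^\theta+(TM)^{p/q-1}\big],\qquad C=C(p,q,\theta).
\]
\end{proposition}

\begin{proof}
\textbf{Step 1: frequency bands.}
For $j\ge0$ put $L_j=2^j$ and $\delta_j=e^{-L_j}$, so that $\delta_{j+1}=\delta_j^2$. Define
\[
f_0=\rho_{\delta_1/2}*\curl u^\flat,\qquad
f_j=(\rho_{\delta_{j+1}/2}-\rho_{\delta_j/2})*\curl u^\flat\quad(j\ge1).
\]
Only finitely many $f_j$ are nonzero, and their sum is $\curl u^\flat$. For $j\ge1$ the spectrum of $f_j$ lies in
$|k|\ge1/\delta_j$. By \eqref{eq:mollify},
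\begin{equation}\label{eq:bands}
\|\G_tf_j\|_p\le\|f_j\|_p\le CML_j^\theta .
\end{equation}
Let $u_j(t)$ and $z(t)$ be the velocities of $\G_tf_j$ and $\zeta(t)$. Then $u=v+z+\sum_ju_j$. We measure the strain
that the bands produce far above their original scales by
\[
Y:=M+\sum_{j\ge2}\ \sup_{t\le T}\Sigma_q(u_j(t);\delta_{j-2}).
\]
The sum has finitely many nonzero terms. Each of them is finite by \eqref{eq:bands} and Lemma~\ref{lem:test}, so
$Y<\infty$.

\smallskip
\noindent\textbf{Step 2: the strain at scale $\delta_j$.}
Fix $j\ge0$, and split $u=u'+u''$ with
\[
u'=v+\sum_{i\le j+1}u_i,\qquad u''=z+\sum_{i\ge j+2}u_i .
\]
For $u'$ we use \eqref{eq:bands} and Lemma~\ref{lem:test}, and sum a geometric series. For $u''$ we use
\eqref{eq:monotone}, which applies because $\delta_j\ge\delta_{i-2}$ when $i\ge j+2$. This gives
\begin{equation}\label{eq:split}
\Sigma_p(u'(t);\delta_j)\le CML_j^\theta,\qquad\Sigma_q(u''(t);\delta_j)\le CY .
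\end{equation}
Add the majorants of $u'$ and $u''$ at scale $\delta_j$ given by Lemma~\ref{lem:majorant}. By \eqref{eq:Lambda}, the
resulting total strain is $\Lambda=\Lambda'+\Lambda''$, with $\|\Lambda'\|_p\le CTML_j^\theta$ and
$\|\Lambda''\|_q\le CTY$. Choose $m=L_j/2$. Chebyshev's inequality, applied to each part with its own exponent, yields
\begin{equation}\label{eq:beta}
\beta\le C\big(TML_j^{\theta-1}\big)^p+C\big(TY/L_j\big)^q .
\end{equation}

\smallskip
\noindent\textbf{Step 3: the strain produced by one band.}
Let $j\ge2$. Then $\delta_je^m=\delta_{j-1}=\delta_{j-2}^2$. Lemma~\ref{lem:transfer}(i) therefore gives
\[
|\E\ip{\G_tf_j}{\varphi}|\le CML_j^\theta\big(\beta^{1/q-1/p}+\delta_{j-2}\big)
\big(\|\varphi\|_{q'}+\delta_{j-2}\|\nabla\varphi\|_{q'}\big).
\]
Apply Lemma~\ref{lem:test} at scale $\delta_{j-2}$ and insert \eqref{eq:beta}. For all $t\le T$,
\begin{equation}\label{eq:oneband}
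\Sigma_q(u_j(t);\delta_{j-2})\le CM\Big[(TM)^{\frac pq-1}L_j^{\,1-(1-\theta)\frac pq}
+(TY)^{1-\frac qp}L_j^{\,\theta-1+\frac qp}+L_j^\theta e^{-L_j/4}\Big].
\end{equation}

\smallskip
\noindent\textbf{Step 4: summation.}
The exponents of $L_j$ in the first two terms are negative, because $q<(1-\theta)p$. Summing over $j$ gives
\[
Y\le CM\big[1+(TM)^{p/q-1}+(TY)^{1-q/p}\big].
\]
By Young's inequality, $CM(TY)^{1-q/p}\le Y/2+C'M(TM)^{p/q-1}$. Since $Y$ is finite, it follows that
\[
Y\le CM\big[1+(TM)^{p/q-1}\big].
\]
Given $r\le1$, let $j$ be the least index with $\delta_j\le r$. Then $L_j\le2\ell(r)$. By \eqref{eq:monotone},
\eqref{eq:split} and $\Sigma_q\le\Sigma_p$, we obtain $\Sigma_q(u(t);r)\le C(M\ell(r)^\theta+Y)$.
\end{proof}

\subsection{The bound for the reference flow}

\begin{theorem}[Propagation of structure functions]\label{thm:main}
Let $0<\theta<1$, $p<\infty$ and $1<q<(1-\theta)p$. Let $u$ be a reference flow whose datum satisfies
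\begin{equation}\label{eq:data}
S_p(u_0;r)\le Mr\,\ell(r)^\theta\qquad\text{for }0<r\le1 .
\end{equation}
Then for all $t\ge0$ and $0<r\le1$,
\[
S_q(u(t);r)\le CMr\big[\ell(r)^\theta+(tM)^{p/q-1}\big].
\]
The constant depends only on $p$, $q$ and $\theta$. It does not depend on $\nu$, nor on the band limit when $\nu=0$.
\end{theorem}

\begin{proof}
If $u_0$ is band-limited, then $u$ is smooth and $\omega(t)=\G_t\curl u_0$. Apply Proposition~\ref{prop:closure} with
$T=t$, $v=0$ and $\zeta=0$.

For general $u_0$ and $\nu>0$, the data $\rho_\varepsilon*u_0$ are band-limited and satisfy \eqref{eq:data} with
constant $\|\rho\|_{L^1(\R^2)}M$. As $\varepsilon\to0$, their solutions at time $t$ converge to $u(t)$ in $H$ for every
outcome. The bound passes to the limit by lower semicontinuity of the $L^q$ norm and Fatou's lemma.
\end{proof}

\begin{remark}[The range of exponents]
The power of the logarithm is preserved, at the price of a lower order of the moment. If \eqref{eq:data} holds for every
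finite $p$, as it does for homogeneous Gaussian laws once it holds for $p=2$, then every finite $q$ and every
$\theta\in(0,1)$ are allowed. We do not know whether the condition $q<(1-\theta)p$ is necessary.
\end{remark}

\section{Samplers: from the drift loss to structure functions}
\label{sec:samplers}

A solver at finite resolution does not transport its vorticity exactly, and its truncation error need not be small in
any norm of the vorticity. In this section we remove that error with a filter that decreases slowly in $\log|k|$. The
filtered vorticity is then transported up to a remainder that Proposition~\ref{prop:closure} can absorb.

\subsection{Samplers at resolution $K$}

A \emph{sampler at resolution $K\ge1$} is a random absolutely continuous path $u:[0,T]\to P_{\le K}H$ with
$u(0)=P_{\le K}u_0$. Its drift error $\Err$ and its drift loss $\mathcal L$ are defined by
\begin{equation}\label{eq:sampler}
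\partial_tu=-P_{\le K}\mathbb P\divg(u\otimes u)-\mathsf A_Ku+\Err,\qquad
\mathcal L:=\E\int_0^T\|\Err\|_{L^2}^2\dd t .
\end{equation}
Here $\mathsf A_K$ is a given Fourier multiplier with an even, nonnegative symbol. If $\mathsf A_K=0$ and $u$ follows a
learned drift, then $\mathcal L$ is the resolved drift regression loss of \cite{Arm26}. If $\Err=0$, then
\eqref{eq:sampler} is the Galerkin scheme or a spectral hyperviscosity scheme as in \cite{LMP21a}.

\begin{assumption}[Sampler inputs]\label{ass:sampler}
There are constants $0<\theta<1/2$, $0<a\le1$ and $M\ge1$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item (\emph{Initial law}) $u_0$ satisfies \eqref{eq:data} with $p=2$;
\item (\emph{Consistency}) $\mathsf A_K(k)\le MK^{-a}|k|^{1/a}$ and $\mathcal L\le MK^{-a}$;
\item (\emph{Resolved enstrophy}) $\|\omega(t)\|_2\le M(1+\log K)^\theta$ for $t\le T$.
\end{enumerate}
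\end{assumption}

\begin{remark}[When (iii) is automatic]\label{rem:automatic}
The truncated nonlinearity conserves enstrophy and $\mathsf A_K$ dissipates it. Hence
$\frac{\mathrm d}{\mathrm dt}\|\omega\|_{L^2}\le K\|\Err\|_{L^2}$. By \eqref{eq:mollify} with $\delta=1/(2K)$, and by
(i),
\[
\|\omega(t)\|_2\le CM(1+\log K)^\theta+K\sqrt{T\mathcal L}.
\]
So (iii) holds, with a larger $M$ independent of $K$, whenever $\mathcal L=O(K^{-2})$. This includes the spectral
schemes, for which $\mathcal L=0$.
\end{remark}

\subsection{A logarithmic filter}

For $L\ge1$, let $F$ be the Fourier multiplier with the radial symbol
\[
\widehat F(\xi)=\frac1L\int_L^{2L}\widehat\rho(e^{-s}\xi)\dd s .
\]
This symbol takes values in $[0,1]$. It equals one for $|\xi|\le e^L/2$ and vanishes for $|\xi|\ge e^{2L}$. For fixed
$\xi$, the derivatives of the integrand vanish outside an $s$-interval of length $\log2$. Therefore
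\begin{equation}\label{eq:symbol}
|\partial^\alpha\widehat F(\xi)|\le C_\alpha L^{-1}|\xi|^{-|\alpha|}\qquad\text{for }|\alpha|\ge1 .
\end{equation}
We use the Coifman--Meyer paraproduct inequality \cite{CM78} in its periodic form:
\begin{equation}\label{eq:CM}
\Big\|\sum_j\sum_{i\le j-3}\Delta_ig\,\Delta_jh\Big\|_{L^1}\le C\|g\|_{L^2}\|h\|_{L^2}.
\end{equation}

\begin{lemma}[Commutator with the filter]\label{lem:comm}
Let $u\in H$ be a trigonometric polynomial with vorticity $\omega$. Then, with an absolute constant $C$,
\[
\|u\cdot\nabla F\omega-F(u\cdot\nabla\omega)\|_{L^1}\le CL^{-1}\|\omega\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
Put $u_i=\Delta_iu$, $\omega_j=\Delta_j\omega$ and $a_j=\|\omega_j\|_{L^2}$. The commutator is the sum of the terms
\[
R_{ij}=u_i\cdot\nabla F\omega_j-F(u_i\cdot\nabla\omega_j).
\]
Each of them is unchanged if a constant is subtracted from $F$. Let $c_j$ be the value of $\widehat F$ on
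$|\xi|=2^j$. By \eqref{eq:symbol} we have $|c_i-c_j|\le C|i-j|/L$. Moreover, on the annulus
$2^{j-2}\le|\xi|\le2^{j+2}$, the symbol $\widehat F-c_j$ agrees with the Fourier transform of a Schwartz kernel
$\Phi_j$ such that
\[
\int_{\R^2}|\Phi_j|\dd z+2^j\int_{\R^2}|z|^2|\nabla\Phi_j|\dd z\le C/L .
\]

\smallskip
\noindent\textbf{Step 1: $i\ge j+3$.}
Replace $F$ by $F-c_i$. The product $u_i\cdot\nabla\omega_j$ has spectrum in the $i$-th annulus, and
$\|u_i\|_{L^2}\le C2^{-i}a_i$. Estimating the two terms of $R_{ij}$ separately gives
\begin{equation}\label{eq:offdiag}
\|R_{ij}\|_{L^1}\le CL^{-1}(1+|i-j|)\,2^{-|i-j|}a_ia_j .
\end{equation}

\smallskip
\noindent\textbf{Step 2: $|i-j|\le2$.}
Replace $F$ by $F-c_j$. The first term of $R_{ij}$ has $L^1$ norm at most $Ca_ia_j/L$. The second equals
$\sum_{l\le j+5}\Delta_l(F-c_j)\divg(u_i\omega_j)$. The operator $\Delta_l(F-c_j)\divg$ has norm at most
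$C2^l(1+|j-l|)/L$ on $L^1$. Summing over $l$ gives \eqref{eq:offdiag} again.

\smallskip
\noindent\textbf{Step 3: $i\le j-3$.}
Now $\omega_j$ and $u_i\omega_j$ have spectrum in the $j$-th annulus. Since $\divg u_i=0$,
\[
R_{ij}(x)=\int_{\R^2}\big(u_i(x)-u_i(x-z)\big)\cdot\nabla\Phi_j(z)\,\omega_j(x-z)\dd z .
\]
Replace the difference by $(z\cdot\nabla)u_i(x)$. This changes it by at most $C|z|^22^ia_i$ in $L^2$, so the error in
$R_{ij}$ obeys the bound \eqref{eq:offdiag}. For coordinate indices $m,n\in\{1,2\}$, the kernel
$z_n\partial_m\Phi_j$ has Fourier transform $-\mathbf 1_{m=n}\widehat\Phi_j-\xi_m\partial_n\widehat\Phi_j$. The first
part drops out because $\divg u_i=0$. What remains of $R_{ij}$ is
\[
-\sum_{m,n}\Delta_i(\partial_nu^m)\,\Delta_j(F_{mn}\omega),
\]
where $F_{mn}$ has symbol $\xi_m\partial_n\widehat F$. That symbol is bounded by $C/L$. By \eqref{eq:CM}, the sum of
these terms over all $i\le j-3$ has $L^1$ norm at most $CL^{-1}\|\omega\|_{L^2}^2$.

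Finally, the right side of \eqref{eq:offdiag}, summed over all $i$ and $j$, is at most
$CL^{-1}\sum_ja_j^2\le CL^{-1}\|\omega\|_{L^2}^2$.
\end{proof}

\subsection{The bound for samplers}

\begin{theorem}[Structure functions of samplers]\label{thm:sampler}
Let Assumption~\ref{ass:sampler} hold, and let $1<q<2(1-\theta)$. Then
\[
S_q(u(t);r)\le Cr\,\ell(r)^\theta\qquad\text{for }t\le T\text{ and }0<r\le1 .
\]
The constant depends only on $q,\theta,a,M$ and $T$, and not on $K$.
\end{theorem}

\begin{proof}
Put $L=\frac{a^2}{10}\log K$. If $L<1$, then $K$ is bounded, and the claim follows from (iii) and
Lemma~\ref{lem:test}. So assume $L\ge1$.

\smallskip
\noindent\textbf{Step 1: the filtered vorticity is almost transported.}
The symbol of $F$ is supported in $|\xi|\le K^{a^2/5}\le K$, so $FP_{\le K}=F$. Taking the curl of \eqref{eq:sampler}
and applying $F$ gives
\[
(\partial_t+u\cdot\nabla)F\omega=\big[u\cdot\nabla F\omega-F(u\cdot\nabla\omega)\big]+F\curl(\Err-\mathsf A_Ku).
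\]
By Lemma~\ref{lem:comm} and (iii), the bracket has $\|\cdot\|_1$ norm at most $CL^{2\theta-1}$. By (ii) and (iii),
\[
\int_0^T\|F\curl(\Err-\mathsf A_Ku)\|_2\dd t\le CK^{a/5}\big(K^{-a/2}+K^{-4a/5}L^\theta\big)\le CL^{2\theta-1}.
\]
Let $\G_t$ be the propagator of $u$ with $\nu=0$, and put $\zeta(t)=F\omega(t)-\G_tF\omega(0)$. Integration along
trajectories gives $\|\zeta(t)\|_1\le CL^{2\theta-1}$. The definition of $\zeta$ and (iii) give
$\|\zeta(t)\|_2\le CL^\theta$. By interpolation,
\[
\|\zeta(t)\|_q\le\|\zeta(t)\|_1^{2/q-1}\|\zeta(t)\|_2^{2-2/q}\le CL^{1-2(1-\theta)/q}\le C .
\]

\smallskip
\noindent\textbf{Step 2: closure.}
Put $u^\flat=Fu_0$ and $v=(1-F)u$. Then $\omega(t)=\G_t\curl u^\flat+\curl v(t)+\zeta(t)$. Plancherel's identity gives
$\Sigma_2(u^\flat;r)\le\Sigma_2(u_0;r)$. Since $v$ has spectrum in $|k|\ge e^L/2$, condition (iii) gives
\[
\Sigma_2(v(t);r)\le CL^\theta\min\{1,e^{-L}/r\}\le C\ell(r)^\theta .
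\]
For the last inequality, treat the cases $r\le e^{-L/2}$ and $r>e^{-L/2}$ separately. Now apply
Proposition~\ref{prop:closure} with $p=2$.
\end{proof}

\section{Identification: inviscid and high-resolution limits}
\label{sec:identify}

With these bounds, the passage to the limit follows familiar lines. We work on path space, so that the initial law
need not have bounded support.

For energy conservation we use the following result from \cite[Theorem~2.8]{JLLN24}, which extends \cite{LMP21b}.
Suppose that unforced Navier--Stokes solutions on $D$ with $\nu\to0$ converge strongly in $L^2(0,T;H)$ to a weak Euler
solution, and that their initial data converge strongly in $H$. Then the convergence holds in $C([0,T];H)$, and the
limit conserves energy.

\begin{theorem}[Convergence to statistical solutions]\label{thm:limit}
Assume that $\|u_0\|_{L^2}$ has finite moments of all orders. Let $u^n$ be one of the following sequences:
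\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
\item the reference flows with datum $u_0$ and viscosities $\nu_n\downarrow0$, where \eqref{eq:data} holds with
$1<p<\infty$ and $0<\theta<1-1/p$;
\item samplers at resolutions $K_n\to\infty$ that satisfy Assumption~\ref{ass:sampler} with fixed constants.
\end{enumerate}
Then there are a subsequence and a random weak solution $u$ of the Euler equations on $[0,T]$, with
$\Law u(0)=\Law u_0$, such that $u^n\to u$ in law in $L^2(0,T;H)$. The curves $\Law u^n(t)$ converge in $d_T$ to
$\Law u(t)$, which is an LM statistical solution. In case (a), the convergence in law holds in $C([0,T];H)$, and $u$
conserves energy almost surely.
\end{theorem}

\begin{proof}
\textbf{Step 1: tightness.}
Theorem~\ref{thm:main} or Theorem~\ref{thm:sampler} gives $S_q(u^n(t);r)\le Cr\ell(r)^\theta$ for some $q\in(1,2)$.
The kernel of $\Delta_j$ has mean zero, so $\|\Delta_ju^n\|_q\le CS_q(u^n;2^{-j})$. By Bernstein's inequality,
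$\E\|\Delta_ju^n(t)\|_{L^2}\le C(1+j)^\theta2^{-j(2-2/q)}$. Hence, for some $s>0$,
\begin{equation}\label{eq:tight}
\sup_n\sup_{t\le T}\E\|P_{>K}u^n(t)\|_{L^2}\le CK^{-s}\qquad\text{for all }K\ge1 .
\end{equation}
Let $\eta_n=\int_0^T\|\Err^n\|_{L^2}\dd t$, with $\Err^n=0$ in case (a). Then $\E\eta_n^2\to0$, and the energy balance
gives
\begin{equation}\label{eq:energy}
\sup_{t\le T}\|u^n(t)\|_{L^2}\le R_n:=\|u^n(0)\|_{L^2}+\eta_n .
\end{equation}
For a fixed large $N$, the path $u^n(t)-\int_0^t\Err^n\dd s$ is Lipschitz in $H^{-N}$, with constant $C(R_n+R_n^2)$.
By the Arzel\`a--Ascoli theorem, the laws of $u^n$ are tight in $C([0,T];H^{-N})$. By \eqref{eq:tight} and
\eqref{eq:energy}, they are then tight in $\mathcal X=C([0,T];H^{-N})\cap L^2(0,T;H)$.

\smallskip
\noindent\textbf{Step 2: the limit.}
By Skorokhod's theorem, after passing to a subsequence and changing the probability space, the triples
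$(u^n,u^n(0),\eta_n)$ converge almost surely to $(u,u(0),0)$ in $\mathcal X\times H\times\R$. Fix a divergence-free test
field that is a trigonometric polynomial in $x$. For large $n$, the defect of $u^n$ in the weak Euler equation is at
most $C\eta_n+o(1)R_n$. Strong convergence in $L^2(0,T;H)$ and density of these test fields show that $u$ is a weak
solution.

The variables $R_n$ have uniformly bounded second moments. Hence $\E\int_0^T\|u^n-u\|_{L^2}\dd t\to0$, which implies
convergence in $d_T$. In case (a), the result quoted above applies to almost every outcome.

\smallskip
\noindent\textbf{Step 3: the hierarchy.}
By \eqref{eq:energy}, $\|u(t)\|_{L^2}\le\|u(0)\|_{L^2}$ for all $t$, so all moments are bounded. Each function
$\ip{u}{\phi_i}$ is Lipschitz in time, with derivative $\ip{u}{\partial_t\phi_i}+\ip{u\otimes u}{\nabla\phi_i}$. The
product rule, followed by an expectation, gives \eqref{eq:hierarchy}. The laws of the pairs $(u(s),u(t))$ are the
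required couplings.
\end{proof}

\begin{corollary}[Global solutions for individual data]\label{cor:existence}
Let $u_0\in H$ be deterministic and satisfy \eqref{eq:data} with $1<p<\infty$ and $0<\theta<1-1/p$. Then every sequence
of positive viscosities tending to zero has a subsequence along which the Navier--Stokes solutions converge, in
$C([0,T];H)$ for every $T$, to a global weak Euler solution with constant energy. The hypothesis holds in each of the
following cases:
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item $\sup_j\|\Delta_j\omega_0\|_{L^p}<\infty$ for some $2<p<\infty$, that is, $\omega_0\in B^0_{p,\infty}$;
\item $\|P_{\le K}\omega_0\|_{L^2}\le C(1+\log K)^\theta$ for all $K\ge1$ and some $0<\theta<1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:limit}(a) to a Dirac mass, and use a diagonal argument in $T$. In case (i), the
Littlewood--Paley inequality gives $\|\sum_{j\le J}\Delta_j\omega_0\|_{L^p}\le C(1+J)^{1/2}$. In both cases, split an
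increment of length $r$ at frequency $1/r$. This gives \eqref{eq:data}, with $\theta=1/2<1-1/p$ in case (i) and with
$p=2$ in case (ii).
\end{proof}

\section{Applications: enstrophy flux, dissipation and coverage}
\label{sec:flux}

Once the mean strain is known, the estimates of Section~\ref{sec:transport} limit the speed of the cascade. In finite
time, enstrophy near the wavenumber $K$ moves by about $(\log K)^\theta$ at most, in the variable $\log|k|$. This
section makes that statement precise and draws its consequences.

\subsection{Ensembles in the enstrophy range}

For an interval $I\subset\R$, let $P_I$ be the sharp projector onto the modes with $\log|k|\in I$.

\begin{assumption}[Spectral bound on the initial law]\label{ass:spectrum}
Let $-1<\gamma<1$. For each $p<\infty$ there is a constant $M_p$ such that, for every interval $I$ with endpoints
$0\le s\le s'<\infty$,
\[
\|P_I\omega_0\|_p^2\le M_p\int_s^{s'+1}(1+\tau)^{-\gamma}\dd\tau .
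\]
\end{assumption}

\begin{remark}[Gaussian data]
The assumption holds if $\omega_0$ is a centered, translation-invariant Gaussian field with
$\E|\widehat\omega_0(k)|^2\le C|k|^{-2}(1+\log|k|)^{-\gamma}$, that is, with energy spectrum bounded by
\eqref{eq:spectrum}. Indeed, $P_I\omega_0(x)$ is then a Gaussian variable with variance
$\sum_{\log|k|\in I}\E|\widehat\omega_0(k)|^2$.
\end{remark}

Throughout this section we put
\[
\theta=\frac{1-\gamma}2,\qquad\Pi(K)=(1+\log K)^{(1-3\gamma)/2},\qquad K_\nu(t)=\max\{1,(\nu t)^{-1/2}\},
\]
with $K_0(t)=\infty$. Let $\lambda_{t,K}$ be the law of the real random variable $P_{\le K}\omega(t,x)$, where $x$ is an
independent uniform point of $D$.

\subsection{The transfer bound}

\begin{theorem}[Kraichnan's flux formula as an upper bound]\label{thm:flux}
Let $u$ be a reference flow with $0\le\nu\le1$ whose datum satisfies Assumption~\ref{ass:spectrum}. Let $0<t\le T$ and
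$1\le K\le\infty$, and suppose that $K_*=\min\{K,K_\nu(t)\}$ is finite. Then
\begin{align}
\E\Big|\,\|P_{\le K}\omega(t)\|_{L^2}^2-\|P_{\le K_*}\omega_0\|_{L^2}^2\Big|&\le C\,\Pi(K_*),\label{eq:flux}\\
W_2(\lambda_{t,K},\lambda_{0,K_*})^2&\le C\,\Pi(K_*).\label{eq:onepoint}
\end{align}
The constant depends only on $\gamma$, $T$ and the numbers $M_p$.
\end{theorem}

\begin{proof}
\textbf{Step 1: reduction, and the strain.}
The data $P_{\le N}u_0$ satisfy Assumption~\ref{ass:spectrum} with the same constants. For $\nu>0$, their solutions at
time $t$ converge to $u(t)$ in $H^1$ as $N\to\infty$. By Fatou's lemma and lower semicontinuity of $W_2$, we may
therefore assume that $u_0$ is band-limited. Then $\omega(t)=\G_t\omega_0$.

Put $L=\ell(r)$. For every $1<p<\infty$, the Calder\'on--Zygmund and Bernstein inequalities give
\[
S_p(u_0;r)\le Cr\|P_{[0,L]}\omega_0\|_p+C\sum_{j\ge0}e^{-L-j}\|P_{(L+j,L+j+1]}\omega_0\|_p\le Cr\ell(r)^\theta .
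\]
So Theorem~\ref{thm:main} applies with every finite $q>1$. Take the majorant of Lemma~\ref{lem:majorant} at scale
$\delta=e^{-s}$, where $s\ge0$. By \eqref{eq:Lambda} and Chebyshev's inequality, the number $\beta$ in
Lemma~\ref{lem:transfer} satisfies
\begin{equation}\label{eq:beta2}
\beta\le C_q\big((1+s)^\theta/m\big)^q
\end{equation}
for every such $q$ and at all times up to $T$.

\smallskip
\noindent\textbf{Step 2: windows.}
Put $J=\log K_*$ and $w=(1+J)^\theta$, so that $1\le w\le1+J$. Write $\Pi=\Pi(K_*)=w(1+J)^{-\gamma}$. For $n\in\Z$, let
\[
f_n=P_{(J+nw,\,J+(n+1)w]}\,\omega_0,\qquad\langle n\rangle=1+|n|.
\]
Then $\omega_0=\sum_nf_n$ and $P_{\le K_*}\omega_0=\sum_{n<0}f_n$, with finitely many nonzero terms.

Assumption~\ref{ass:spectrum} bounds $\|f_n\|_4^2$ by an integral over an interval of length at most $2w$, on which
$\tau\ge0$ and $|\tau-J|\le(|n|+2)w$. On that interval $(1+\tau)/(1+J)\le C\langle n\rangle$. The reciprocal is at most
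$2$, unless $(|n|+2)w\ge(1+J)/2$. In that case it is at most $1+J\le C\langle n\rangle^{1/(1-\theta)}$. Since
$|\gamma|<1$, we conclude that
\begin{equation}\label{eq:window}
\|f_n\|_4^2\le C\langle n\rangle^{1/(1-\theta)}\,\Pi .
\end{equation}
We claim that, for every $N$,
\begin{align}
\|P_{\le K}\G_tf_n\|_2&\le C_N\langle n\rangle^{-N}\Pi^{1/2}&&(n\ge0),\label{eq:high}\\
\|P_{>K}\G_tf_n\|_2+\|f_n\circ X_t^{-1}-\G_tf_n\|_2&\le C_N\langle n\rangle^{-N}\Pi^{1/2}&&(n<0).\label{eq:low}
\end{align}
For $n=0$ and $n=-1$ this follows from \eqref{eq:window}. For any other $n$, let $d$ be the distance from $J$ to the
$n$-th window, so that $d\ge\langle n\rangle w/3$. Take $m=d/4$. If $0\le s\le J+d$, then \eqref{eq:beta2} gives
\[
\beta\le C_q\big(w/d+d^{\theta-1}\big)^q\le C_q\langle n\rangle^{-(1-\theta)q}.
\]
Since $q$ is arbitrary, \eqref{eq:window} shows that it suffices to bound the left sides of \eqref{eq:high} and
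\eqref{eq:low} by $C(\beta^{1/4}+e^{-d/4})\|f_n\|_4$.

\smallskip
\noindent\textbf{Step 3: windows above $K_*$.}
Let $n\ge1$, and put $K'=e^{J+d/2}$. Apply Lemma~\ref{lem:transfer}(i) at a time $t'\le t$, with exponents $2$ and $4$,
scale $\delta=e^{-J-d}$, and test function $\varphi=P_{\le K'}\G_{t'}f_n$. Since $\delta e^mK'=e^{-d/4}$, this gives
\begin{equation}\label{eq:down}
\|P_{\le K'}\G_{t'}f_n\|_2\le C(\beta^{1/4}+e^{-d/4})\|f_n\|_4 .
\end{equation}
If $K=K_*$, then $K\le K'$, and \eqref{eq:high} follows by taking $t'=t$.

Otherwise $K_*=K_\nu(t)$, so $\nu tK_*^2\ge1$. The energy identity for advection and diffusion gives
$2\nu\int_0^t\|\nabla\G_{t'}f_n\|_2^2\dd t'\le\|f_n\|_2^2$. Hence there is a time $t'\le t$ with
\[
\|P_{>K'}\G_{t'}f_n\|_2\le\frac{\|f_n\|_2}{K'\sqrt{2\nu t}}\le e^{-d/2}\|f_n\|_2 .
\]
Add this to \eqref{eq:down}, and use $\|\G_tf_n\|_2\le\|\G_{t'}f_n\|_2$. This proves \eqref{eq:high}.

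\smallskip
\noindent\textbf{Step 4: windows below $K_*$.}
Let $n\le-2$, and take $\delta=e^{-J}$. Then $1/\delta\le K$ and $\nu t\le\max\{1,T\}\delta^2$. Moreover
$\delta e^m\|\nabla f_n\|_2\le e^{-3d/4}\|f_n\|_2$. So Lemma~\ref{lem:transfer}(ii) gives \eqref{eq:low}.

\smallskip
\noindent\textbf{Step 5: summation.}
For each outcome, consider the self-adjoint operator $Q=\G_t^*P_{\le K}\G_t-P_{\le K_*}$ on $L^2(D)$. For $n\ge0$ we
have $Qf_n=\G_t^*P_{\le K}\G_tf_n$. For $n<0$ we have
\[
Qf_n=-(1-\G_t^*\G_t)f_n-\G_t^*P_{>K}\G_tf_n .
\]
Since $0\le1-\G_t^*\G_t\le1$, formula \eqref{eq:propagator} gives
\[
\|(1-\G_t^*\G_t)f_n\|_2^2\le\|f_n\|_2^2-\|\G_tf_n\|_2^2=\|f_n\circ X_t^{-1}-\G_tf_n\|_2^2 .
\]
Thus \eqref{eq:high} and \eqref{eq:low} show that $\|Qf_n\|_2\le C_N\langle n\rangle^{-N}\Pi^{1/2}$ for every $n$.

The difference in \eqref{eq:flux} equals $\sum_{n,n'}\ip{Qf_n}{f_{n'}}$. In each term, place $Q$ on the factor whose
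index is larger in absolute value. With \eqref{eq:window} and $N$ large, we obtain
\[
\E\Big|\sum_{n,n'}\ip{Qf_n}{f_{n'}}\Big|\le2\sum_{|n'|\le|n|}\|Qf_n\|_2\|f_{n'}\|_2\le C\,\Pi .
\]
This is \eqref{eq:flux}. Finally,
\[
P_{\le K}\omega(t)-(P_{\le K_*}\omega_0)\circ X_t^{-1}
=\sum_{n\ge0}P_{\le K}\G_tf_n-\sum_{n<0}\big[P_{>K}\G_tf_n+f_n\circ X_t^{-1}-\G_tf_n\big].
\]
By \eqref{eq:high} and \eqref{eq:low}, the right side has $\|\cdot\|_2$ norm at most $C\Pi^{1/2}$. Because $X_t$
preserves area, the two terms on the left, evaluated at a uniform point, form a coupling of $\lambda_{t,K}$ and
$\lambda_{0,K_*}$. This proves \eqref{eq:onepoint}.
\end{proof}

\subsection{Dissipation, spectrum and coverage}

As in \cite{Arm26}, write $\Tail_K(\mu)=(\int\|P_{>K}u\|_{L^2}^2\dd\mu)^{1/2}$.

\begin{corollary}[Bounds uniform in the Reynolds number]\label{cor:flux}
Let $u_0$ satisfy Assumption~\ref{ass:spectrum}. Let $u$ be the reference flow with viscosity $0<\nu\le1$, and put
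$\mu_t=\Law u(t)$. The following hold with constants independent of $\nu$ and $K$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item (\emph{Enstrophy dissipation}) For fixed $0<t_1<t_2$,
\[
\nu\,\E\int_{t_1}^{t_2}\|\nabla\omega\|_{L^2}^2\dd t\le C\big(\log(e/\nu)\big)^{(1-3\gamma)/2}.
\]
\item (\emph{Spectrum and coverage}) Put $\Pi_+=\max\{1,\Pi\}$. For $t\le T$ and $1\le K<\infty$,
\[
\E\|(P_{\le2K}-P_{\le K})\omega(t)\|_{L^2}^2\le C\,\Pi_+(K),\qquad\Tail_K(\mu_t)\le CK^{-1}\Pi_+(K)^{1/2}.
\]
\item (\emph{Inviscid limits}) Every Euler solution obtained in Theorem~\ref{thm:limit}(a) satisfies \eqref{eq:flux} and
\eqref{eq:onepoint} with $K_*=K$, for all $1\le K<\infty$ and $t\le T$.
\end{enumerate}
\end{corollary}

\begin{proof}
Twice the left side of (i) equals $\|\omega(t_1)\|_2^2-\|\omega(t_2)\|_2^2$. Apply \eqref{eq:flux} with $K=\infty$ at
both times. The numbers $1+\log K_\nu(t_i)$ are comparable to $\log(e/\nu)$, and they differ by at most
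$\frac12\log(t_2/t_1)$. So the mean initial enstrophy between the two cutoffs is at most $C(\log(e/\nu))^{-\gamma}$.
Since $-\gamma<(1-3\gamma)/2$, this proves (i).

For (ii), subtract \eqref{eq:flux} at $K$ from \eqref{eq:flux} at $2K$ in the same way, and use
$\Pi(K_*)\le\Pi_+(K)$. This gives the first bound. Sum it over the octaves above $K$, with weights $(2^jK)^{-2}$, to
obtain the second.

For (iii), Step 1 of the preceding proof gives \eqref{eq:data} for all $p$. Since $u_0$ has mean zero, it also gives
all moments of $\|u_0\|_{L^2}$, so Theorem~\ref{thm:limit}(a) applies. For fixed $K$ we have $K_*=K$ when $\nu$ is
small. The left sides of \eqref{eq:flux} and \eqref{eq:onepoint} are lower semicontinuous under convergence in law in
$C([0,T];H)$.
\end{proof}

\begin{remark}[Interpretation]
For an Euler solution, the difference in \eqref{eq:flux} is, up to sign, the enstrophy flux across $K$ integrated over
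$[0,t]$. It stays bounded in mean as $K\to\infty$ when $\gamma=1/3$, and it tends to zero when $\gamma>1/3$.

Suppose that the initial law is Gaussian with spectrum comparable to \eqref{eq:spectrum}. The mean enstrophy below $K$
is then of order $(\log K)^{1-\gamma}$, which dominates $\Pi(K)$ for every $\gamma\in(-1,1)$. So the cumulative
spectrum keeps its leading asymptotics at all times. By \eqref{eq:onepoint}, the normalized coarse-grained vorticity
also remains asymptotically Gaussian.
\end{remark}

\begin{remark}[The coverage term for generative models]
Let $\widehat\mu$ be any model law on $P_{\le K}H$. The capacity--coverage inequality of \cite{Arm26} states that
$W_2(\mu_t,\widehat\mu)\le W_2((P_{\le K})_\#\mu_t,\widehat\mu)+\Tail_K(\mu_t)$. Under Assumption~\ref{ass:spectrum}
with $\gamma\ge1/3$, part (ii) bounds the last term by $C/K$ for all $t\le T$ and all $0<\nu\le1$. No hypothesis on the
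flow at positive times is needed.
\end{remark}

\section{Conclusion}

For two-dimensional ensembles in the enstrophy range, the structure-function hypothesis behind statistical solutions
follows from the initial law. The mechanism is a bound on the strain averaged over particles, which survives the
feedback of the vorticity that it controls. It yields compactness for viscous solutions when $\theta<1-1/p$, and for
spectral schemes and accurately trained samplers when $p=2$ and $\theta<1/2$. For Gaussian data with
$|\gamma|<1$, it also turns Kraichnan's estimate of the enstrophy flux into an upper bound derived from the equations.

Three questions remain open here. The first is the endpoint $p=2$, $\theta=1/2$, which contains Eyink's class
$B^0_{2,\infty}$. The series in \eqref{eq:oneband} then diverges for every $q>1$, and we cover that spectrum only when a
moment of order $p>2$ is controlled. The second is whether the flux is strictly positive at $\gamma=1/3$. The third is
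whether the inviscid limit is unique for almost every Gaussian datum.

\begin{thebibliography}{HQSZ26}

\bibitem[Adm26]{Adm26}
\emph{Global existence of admissible weak solutions for the incompressible Euler equations}, preprint,
arXiv:2612.15427.

\bibitem[Arm26]{Arm26}
V.~Armegioiu, \emph{Statistical error bounds for generative solvers of chaotic PDEs: Wasserstein stability,
generalization, and turbulence}, arXiv:2602.18794.

\bibitem[Bat69]{Bat69}
G.~K. Batchelor, \emph{Computation of the energy spectrum in homogeneous two-dimensional turbulence}, Phys. Fluids 12,
Suppl. II (1969).

\bibitem[BN21]{BN21}
E.~Bru\`e and Q.-H. Nguyen, \emph{Sharp regularity estimates for solutions of the continuity equation drifted by
Sobolev vector fields}, Anal. PDE 14 (2021).

\bibitem[Cho26]{Cho26}
H.~Choi, \emph{Nonuniqueness of solutions to 2D incompressible Euler equations with unbounded vorticity},
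arXiv:2610.37653.

\bibitem[Coi26]{Coi26}
M.~P. Coiculescu, \emph{Non-uniqueness of weak solutions to the unforced two-dimensional Euler equations with vorticity
in $L^1\cap L^p$}, Parts I and II, arXiv:2610.30655 and arXiv:2611.10211.

\bibitem[CM78]{CM78}
R.~R. Coifman and Y.~Meyer, \emph{Au del\`a des op\'erateurs pseudo-diff\'erentiels}, Ast\'erisque 57 (1978).

\bibitem[CI08]{CI08}
P.~Constantin and G.~Iyer, \emph{A stochastic Lagrangian representation of the three-dimensional incompressible
Navier--Stokes equations}, Comm. Pure Appl. Math. 61 (2008).

\bibitem[CD08]{CD08}
G.~Crippa and C.~De~Lellis, \emph{Estimates and regularity results for the DiPerna--Lions flow}, J. Reine Angew. Math.
616 (2008).

\bibitem[Del91]{Del91}
J.-M. Delort, \emph{Existence de nappes de tourbillon en dimension deux}, J. Amer. Math. Soc. 4 (1991).

\bibitem[DM87]{DM87}
R.~J. DiPerna and A.~J. Majda, \emph{Concentrations in regularizations for 2-D incompressible flow}, Comm. Pure Appl.
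Math. 40 (1987).

\bibitem[Eyi01]{Eyi01}
G.~L. Eyink, \emph{Dissipation in turbulent solutions of 2D Euler equations}, Nonlinearity 14 (2001).

\bibitem[Gal26]{Gal26}
L.~Galeati, \emph{The 2D Euler equations are well-posed for generic initial data in $L^2$}, arXiv:2604.14100.

\bibitem[HQSZ26]{HQSZ26}
T.~Y. Hou, X.~Qin, P.~Song and W.~Zhang, \emph{Nonuniqueness of the 2D Euler evolutions with $L^1\cap L^p$ vorticity},
arXiv:2610.40553.

\bibitem[JLLN24]{JLLN24}
F.~Jin, S.~Lanthaler, M.~C. Lopes~Filho and H.~J. Nussenzveig~Lopes, \emph{Sharp conditions for energy balance in
two-dimensional incompressible ideal flow with external force}, arXiv:2404.12572.

\bibitem[Kra67]{Kra67}
R.~H. Kraichnan, \emph{Inertial ranges in two-dimensional turbulence}, Phys. Fluids 10 (1967).

\bibitem[Kra71]{Kra71}
R.~H. Kraichnan, \emph{Inertial-range transfer in two- and three-dimensional turbulence}, J. Fluid Mech. 47 (1971).

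\bibitem[LM20]{LM20}
S.~Lanthaler and S.~Mishra, \emph{On the convergence of the spectral viscosity method for the two-dimensional
incompressible Euler equations with rough initial data}, Found. Comput. Math. 20 (2020).

\bibitem[LMP21a]{LMP21a}
S.~Lanthaler, S.~Mishra and C.~Par\'es-Pulido, \emph{Statistical solutions of the incompressible Euler equations},
Math. Models Methods Appl. Sci. 31 (2021).

\bibitem[LMP21b]{LMP21b}
S.~Lanthaler, S.~Mishra and C.~Par\'es-Pulido, \emph{On the conservation of energy in two-dimensional incompressible
flows}, Nonlinearity 34 (2021).

\bibitem[Leg18]{Leg18}
F.~L\'eger, \emph{A new approach to bounds on mixing}, Math. Models Methods Appl. Sci. 28 (2018).

\bibitem[LL15]{LL15}
H.~Li and D.~Luo, \emph{A unified treatment for ODEs under Osgood and Sobolev type conditions}, Bull. Sci. Math. 139
(2015).

\bibitem[Li26]{Li26}
S.~Li, \emph{Global weak solutions to the two-dimensional Euler equations with initial vorticity of arbitrary sign},
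arXiv:2611.39779.

\bibitem[LMN06]{LMN06}
M.~C. Lopes~Filho, A.~L. Mazzucato and H.~J. Nussenzveig~Lopes, \emph{Weak solutions, renormalized solutions and
enstrophy defects in 2D turbulence}, Arch. Ration. Mech. Anal. 179 (2006).

\bibitem[LNT00]{LNT00}
M.~C. Lopes~Filho, H.~J. Nussenzveig~Lopes and E.~Tadmor, \emph{Approximate solutions of the incompressible Euler
equations with no concentrations}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000).

\bibitem[MS24]{MS24}
D.~Meyer and C.~Seis, \emph{Propagation of regularity for transport equations: a Littlewood--Paley approach}, Indiana
Univ. Math. J. 73 (2024).

\bibitem[Mol24]{Mol24}
R.~Molinaro et al., \emph{Generative AI for fast and accurate statistical computation of fluids}, arXiv:2409.18359.

\bibitem[TD06]{TD06}
C.~V. Tran and D.~G. Dritschel, \emph{Vanishing enstrophy dissipation in two-dimensional Navier--Stokes turbulence in
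the inviscid limit}, J. Fluid Mech. 559 (2006).

\end{thebibliography}

\end{document}
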